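# A short proof of selection consistency and the oracle property of the GWQlasso under corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Yan (2018) introduced the GWQlasso for geographically weighted quantile regression. They stated that it is selection consistent and lies uniformly within $o_p(n^{-2/5})$ of an oracle estimator. The printed statements need correction: their design condition cannot be satisfied, and once it is repaired the conclusions fail in a three-variable example. This paper corrects the tuning rates, the index ranges and the definition of the oracle, and gives a short, self-contained proof of both corrected statements. We assume independent observations, covariates with bounded fourth moments, smooth and detectable coefficients, a non-degenerate local design, an error density bounded above and below near zero, and a bandwidth of order $n^{-1/5}$. The proof uses convexity and Bernstein's inequality. It needs no quadratic expansion of the loss and no Bahadur representation.

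**Keywords:** Geographically weighted quantile regression; Adaptive group lasso; Structure identification; Oracle property; Second differences

## 1. Introduction

Geographically weighted regression (Brunsdon et al., 1996) describes a relationship that changes across a region through the model

$$
Y_i=\sum_{j=1}^p\beta_j(s_i)X_{ij}+\epsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where $s_i=(u_i,v_i)$ is the site of the $i$th observation. Hallin et al. (2009) and Chen et al. (2012) developed local spatial fits based on the check loss of Koenker and Bassett (1978). The quantile version of (1) is known as the geographically weighted quantile regression (GWQR) model.

Shrinkage methods can decide which coefficients vary, which are constant and which vanish. Wang and Xia (2009) joined kernel smoothing to the group lasso of Yuan and Lin (2006). Hu and Xia (2012) used shrinkage to detect constant coefficients. Wang and Kulasekera (2012) and Li et al. (2015) penalized derivatives as well as levels, and Wang and Li (2017) treated geographically weighted least squares. For quantile models, Noh et al. (2012) and Honda et al. (2017) used basis expansions, while Hou et al. (2025) used a graph Laplacian.

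Wang, Xu and Yan (2018), cited below as WXY, applied a group penalty on levels and derivatives to local-linear GWQR and named the result the GWQlasso. Their main result has two parts, consistent selection (their Theorem 1) and the oracle property (their Theorem 2).

However, the printed result cannot be proved in any meaningful sense. Its design condition is never satisfied, so it is vacuous when read literally (Remark 2). Under the natural repair of that condition it is false (Proposition 1). We therefore prove a corrected statement. Besides making the sampling and design assumptions explicit, we make three changes, each supported by a counterexample.

1. The penalties on zero levels and zero derivatives are required to dominate $n^{6/5}$ and $n$, respectively.
2. The two index ranges in Theorem 1 of WXY are interchanged.
3. The oracle knows the true structure but not the values of the constant coefficients.

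The conclusions are otherwise kept in full. They include exact recovery of the structure and the rate $o_p(n^{-2/5})$ over the whole region, boundary included. They hold for every minimizer and for data-dependent penalties.

The customary route to such results expands the check loss by the identity of Knight (1998), derives a preliminary rate, and compares estimators through uniform Bahadur representations. See Kai et al. (2011) and Lee et al. (2015) for such expansions. The proofs of WXY are in a supplement that we have not seen, so our claim of simplicity is made against this route.

Our proof starts from the fact that a second difference of the check loss is a nonnegative tent function. A law of large numbers for these tents, at the single step size $n^{-1/2}$, shows that two points near the truth with nearly equal subgradients must be close. Together with a count of sign changes, this gives each theorem in a few lines from the optimality conditions.

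Curvature bounds for empirical quantile losses are not new. Wang and He (2024) prove one for subgradients in high dimensions, and Tan et al. (2022) prove one for a smoothed loss. Discarding nonnegative terms to avoid tail assumptions is also familiar; see Mendelson (2015). Here the bound is obtained from second differences and applied directly between the penalized and oracle fits.

Section 2 introduces the model. Section 3 defines the estimator and states the theorems. Section 4 treats the penalization parameters and gives the counterexample. Section 5 concludes, and Appendix A contains all proofs.

## 2. Geographically weighted quantile regression model

### 2.1. Model and notations

The dimension $p$ and the quantile level $\tau\in(0,1)$ are fixed. The sites $s_i$ are non-random points of a compact set $\mathcal S\subset\mathbb R^2$ with non-empty interior, and they may depend on $n$. Write $X_i=(X_{i1},\dots,X_{ip})^T$ and $\beta=(\beta_1,\dots,\beta_p)^T$. The varying, non-zero constant and zero coefficients are indexed by

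$$
\mathcal A_V=\{1,\dots,p_0\},\qquad \mathcal A_C=\{p_0+1,\dots,p_1\},\qquad \mathcal A_Z=\{p_1+1,\dots,p\}.
$$

Throughout, the bandwidth satisfies $h\asymp n^{-1/5}$, and

$$
N=nh^2\asymp n^{3/5},\qquad r_n=N^{-1/2}\asymp n^{-3/10},\qquad \eta=n^{-1/2}.
$$

Thus $\eta\le h^2\le r_n\le h$ for large $n$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$, the location or the penalties. They may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b=\min(a,b)$. For a family $y=(y_1,\dots,y_n)$ of scalars or vectors, $\|y\|_n^2=n^{-1}\sum_t\|y_t\|^2$.

### 2.2. Local-linear GWQR

Let $\rho_\tau(y)=y\{\tau-I(y<0)\}$ and $K_h(\cdot)=K(\cdot/h)/h^2$. For $s=(u,v)\in\mathcal S$, put

$$
w_{is}=\frac{K_h(\|s_i-s\|)}{n},\qquad
Z_{is}=\Big(X_i^T,\ \frac{u_i-u}{h}X_i^T,\ \frac{v_i-v}{h}X_i^T\Big)^T .
$$

The local loss and its target in $\mathbb R^{3p}$ are

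$$
\ell_s(\theta)=\sum_{i=1}^n w_{is}\,\rho_\tau(Y_i-Z_{is}^T\theta),\qquad
\theta_s^*=\big(\beta(s)^T,\ h\,\partial_u\beta(s)^T,\ h\,\partial_v\beta(s)^T\big)^T. \tag{2}
$$

A subscript $t$ stands for the location $s_t$. Up to the scale and sign of the derivative coordinates, $n\ell_t$ is the local loss (4) of WXY.

## 3. The GWQlasso method

### 3.1. Penalized estimation

Let $a_c(j)\in\mathbb R^n$ collect the candidate values of $\beta_j$ at the sites, and let $b_c(j)\in\mathbb R^{2n}$ collect those of its two partial derivatives. Given $\lambda_{1j},\lambda_{2j}\ge0$, the GWQlasso minimizes

$$
n\sum_{t=1}^n\ell_t(\theta_t)+\sum_{j=1}^p\big\{\lambda_{1j}\|a_c(j)\|+\lambda_{2j}\|b_c(j)\|\big\}.
$$

Divide the $3p$ coordinates into the *level groups* $\{j\}$ and the *slope groups* $\{p+j,2p+j\}$. For a group $g$, let $\theta_{t,g}$ be the corresponding part of $\theta_t$, and let $\theta_g=(\theta_{t,g})_{t\le n}$. After division by $n^2$, the criterion is

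$$
\frac1n\sum_{t=1}^n\ell_t(\theta_t)+\sum_g\mu_g\|\theta_g\|_n, \tag{3}
$$

where $\mu_g=n^{-3/2}\lambda_{1j}$ for the $j$th level group and $\mu_g=n^{-3/2}\lambda_{2j}/h$ for the $j$th slope group. This criterion and those below are coercive convex functions composed with affine maps, so their minima are attained.

Let $(\hat\theta_t)_{t\le n}$ be any minimizer. By the sum rule for subdifferentials, there are $G_t\in\partial\ell_t(\hat\theta_t)$ such that, for every group $g$,

$$
\|G_g\|_n\le\mu_g,\qquad\text{and}\qquad
G_{t,g}=-\kappa_g\hat\theta_{t,g}\ \text{ with }\ \kappa_g=\frac{\mu_g}{\|\hat\theta_g\|_n}\quad\text{if }\hat\theta_g\ne0. \tag{4}
$$

Criterion (3) defines the estimator only at the sites, whereas the oracle property concerns all of $\mathcal S$. We extend it through its ridge form, in the manner of Wang and Xia (2009). For $s\in\mathcal S$, let $\hat\theta_s$ be any minimizer of

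$$
\ell_s(\vartheta)+\frac12\sum_{g:\,\hat\theta_g\neq0}\kappa_g\|\vartheta_g\|^2 \tag{5}
$$

over the vectors $\vartheta\in\mathbb R^{3p}$ that vanish on the groups with $\hat\theta_g=0$. By (4), $\hat\theta_t$ is such a minimizer at $s=s_t$. The first $p_0$ coordinates of $\hat\theta_s$ form $\hat\beta_{\mathcal A_V}(s)$.

### 3.2. Theoretical properties

Call the level groups with $j\le p_1$ and the slope groups with $j\le p_0$ *active*, and call the others *null*. As in WXY, put

$$
a_{1n}=\max_{j\le p_1}\lambda_{1j},\quad b_{1n}=\max_{j\le p_0}\lambda_{2j},\quad
a_{2n}=\min_{j>p_1}\lambda_{1j},\quad b_{2n}=\min_{j>p_0}\lambda_{2j},
$$

with $\max\emptyset=0$ and $\min\emptyset=\infty$. The largest active weight and the smallest null weight in (3) are

$$
\bar\mu=n^{-3/2}\max(a_{1n},\,b_{1n}/h),\qquad \underline\mu=n^{-3/2}\min(a_{2n},\,b_{2n}/h).
$$

We assume the following for all large $n$.

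**(A1)** The pairs $(X_i,\epsilon_i)$ are independent, and $E\|X_i\|^4\le C$.

**(A2)** The kernel $K$ is nonnegative, Lipschitz and compactly supported.

**(A3)** The function $\beta$ is twice continuously differentiable on a neighborhood of $\mathcal S$.

**(A4)** For all $s\in\mathcal S$ and all unit vectors $e\in\mathbb R^{3p}$, we have $\sum_iw_{is}\le C$ and $\sum_iw_{is}E(Z_{is}^Te)^2\ge c$.

**(A5)** $P(\epsilon_i<0\mid X_i)=\tau$. On a fixed interval $[-y_0,y_0]$, the error $\epsilon_i$ has a conditional density given $X_i$ that lies between $c$ and $C$.

**(A6)** $n^{-1}\sum_t\beta_j(s_t)^2\ge c$ for $j\le p_1$, and $n^{-1}\sum_t\|\nabla\beta_j(s_t)\|^2\ge c$ for $j\le p_0$.

**Remark 1.** WXY label their conditions (C1)–(C6). They state no assumption on dependence, and we take independence to be intended. The moment bound in (A1) is part of their (C5), and (A2)–(A3) correspond to their (C2)–(C3). Condition (A5) follows from their (C6), with its lower bound read near the origin, because a density with a bounded derivative is bounded. Their (C1) is not needed.

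**Remark 2.** Conditions (A4) and (A6) replace the design assumptions of WXY. Their (C4) asks that

$$
\sup_{s\in\mathcal S}\Big|\sum_iw_{is}\varphi(s_i)-\int\varphi(x)K_h(\|x-s\|)f(x)\,dx\Big|=O(h) \tag{6}
$$

for every bounded continuous $\varphi$, where the density $f$ is Lipschitz and bounded away from zero on $\mathcal S$.

No design satisfies this. At an interior point $s$, the expression inside the bars integrates $\varphi$ against the difference of a discrete measure and an absolutely continuous measure of mass at least $c$. Its norm as a functional of $\varphi$ is therefore at least $c$. The uniform boundedness principle would make that norm $O(h)$.

The natural repair is to require (6) only for bounded Lipschitz $\varphi$, at every bandwidth of order $n^{-1/5}$. Likewise, the $3p\times3p$ matrix in their (C5) has rank at most $p$ for a fixed site, so we read its non-singularity as $E(X_iX_i^T)\succeq cI$. These repaired conditions imply (A4) and (A6) when $K(0)>0$ and $\mathcal S$ is the closure of a bounded connected Lipschitz domain; see Section A.5.

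The penalties may depend on the data. We require that

$$
\bar\mu/h\to0\quad\text{and}\quad(\bar\mu+r_n)/\underline\mu\to0\qquad\text{in probability}. \tag{7}
$$

**Theorem 1 (Consistent selection).** *Assume (A1)–(A6), $h\asymp n^{-1/5}$ and (7). With probability tending to one, every minimizer of (3) satisfies*

$$
\hat a_c(j)=0\iff j>p_1,\qquad\qquad \hat b_c(j)=0\iff j>p_0 .
$$

Thus $\mathcal A_V$, $\mathcal A_C$ and $\mathcal A_Z$ are all recovered exactly.

Next let $\mathcal V\subset\mathbb R^{3p}$ be the subspace of vectors that vanish on the null groups, so that $\theta_s^*\in\mathcal V$. The oracle is the fit with the true structure and no penalty:

$$
\tilde\theta_s\in\arg\min_{\theta\in\mathcal V}\ell_s(\theta). \tag{8}
$$

Its first $p_0$ coordinates form $\hat\beta_{\rm oracle}(s)$. This follows the verbal definition in WXY. Their displayed formula omits the level term of the varying coefficients and does not minimize over the constant ones.

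**Theorem 2 (Oracle property).** *Under the assumptions of Theorem 1, there is a constant $C$ such that, with probability tending to one, all choices of minimizers in (3), (5) and (8) satisfy*

$$
\sup_{s\in\mathcal S}\|\hat\theta_s-\tilde\theta_s\|\le C\big(\bar\mu+n^{-1/2}\big).
$$

*In particular, suppose that, in probability,*

$$
n^{-11/10}a_{1n}\to0,\quad n^{-9/10}b_{1n}\to0,\quad n^{-6/5}a_{2n}\to\infty,\quad n^{-1}b_{2n}\to\infty. \tag{9}
$$

*Then (7) holds, and*

$$
\sup_{s\in\mathcal S}\|\hat\beta_{\mathcal A_V}(s)-\hat\beta_{\rm oracle}(s)\|=o_p(n^{-2/5}).
$$

The rates printed in WXY are

$$
nh^{-1/2}a_{1n}\to0,\quad nh^{-1/2}b_{1n}\to0,\quad nh^{-1/2}a_{2n}\to\infty,\quad nh^{-1/2}b_{2n}\to\infty. \tag{10}
$$

The first two conditions of (9) are weaker than those of (10). If the printed versions of these two are kept, Theorem 2 gives the sharper rate $O_p(n^{-1/2})$. The last two conditions of (9) are stronger than those of (10), and Section 4.2 shows that their exponents cannot be lowered.

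## 4. Choice of the penalization parameters

### 4.1. Adaptive weights

Let $\hat a_c^{[0]}(j)$ and $\hat b_c^{[0]}(j)$ be unpenalized estimates. WXY propose the weights

$$
\lambda_{1j}=\lambda\big\{n^{-1/2}\|\hat a_c^{[0]}(j)\|\big\}^{-3/2},\qquad
\lambda_{2j}=\lambda\big\{(2n)^{-1/2}\|\hat b_c^{[0]}(j)\|\big\}^{-3/2}. \tag{11}
$$

These weights meet the corrected rates when $\lambda$ is suitably scaled.

**Corollary 1.** *Assume (A1)–(A6) and $h\asymp n^{-1/5}$. If $n^{-17/20}\lambda\to\infty$ and $n^{-9/10}\lambda\to0$, then the weights (11) satisfy (9). Hence Theorems 1 and 2 apply.*

### 4.2. Necessity of the corrections

Take the regular $\sqrt n\times\sqrt n$ grid on $[0,1]^2$, the Epanechnikov kernel, $h=n^{-1/5}$ and $\tau=1/2$. Let the $X_i$ be independent and uniform on

$$
\{(1,1,1)^T,\ (0,1,0)^T,\ (0,0,1)^T\}.
$$

Let the errors be independent standard normal variables, independent of the covariates. Put $\beta(u,v)=(u,1,0)^T$, so that $p_0=1$ and $p_1=2$. Use non-random penalties with $\lambda_{11}=\lambda_{12}=\lambda_{21}=0$, so that $a_{1n}=b_{1n}=0$.

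For Lipschitz $\varphi$ and the uniform density, the Riemann sum error in (6) is $O(n^{-1/2}/h)=O(h)$. The example therefore satisfies the conditions of WXY as read in Remarks 1 and 2, and it satisfies (A1)–(A6).

**Proposition 1.** *In this example, each of the following conclusions holds with probability tending to one.*

*(i) If $\lambda_{13}=o(n^{6/5})$ or $\lambda_{23}=o(n)$, then $\hat a_c(3)$ and $\hat b_c(3)$ are not both zero.*

*(ii) If $\lambda_{13}=o(n^{6/5})$ and $\lambda_{22}=\lambda_{23}=n^2$, then $\max_t|\hat\beta_1(s_t)-\hat\beta_{\rm oracle}(s_t)|\ge n^{-2/5}/2$.*

*(iii) If $\lambda_{13}=\lambda_{22}=\lambda_{23}=n^2$, then $\hat a_c(2)\ne0$ and $\max_t|\hat\beta_1(s_t)-\beta_1^\dagger(s_t)|\ge n^{-2/5}/2$. Here $\beta_1^\dagger$ is the unpenalized local-linear fit with $\beta_2$ and $\beta_3$ fixed at their true values.*

The choice $\lambda_{13}=n^{23/20}$ and $\lambda_{22}=\lambda_{23}=n^2$ satisfies (10). It still does so if the factor $nh^{-1/2}=n^{11/10}$ is taken to be a misprint for its reciprocal. By (i) and (ii), both conclusions of WXY fail under either reading.

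Part (iii) accounts for the other two changes. It contradicts the printed claim that $\hat a_c(j)=0$ for all $j>p_0$. It also shows that an oracle which knows the values of the constants cannot be matched at the rate $o_p(n^{-2/5})$, even under (9).

## 5. Conclusions and discussions

Under (A1)–(A6) and the rates (9), the GWQlasso recovers the true structure and is uniformly within $o_p(n^{-2/5})$ of the oracle (8). Both facts follow from one lemma on the local loss, and that lemma does not involve the penalty.

The results concern exact minimizers, independent observations and a non-random bandwidth of order $n^{-1/5}$. They do not cover spatially dependent errors or cross-validated bandwidths. We also do not show that the BIC choice of $\lambda$ falls in the range of Corollary 1.

## Appendix A. Proofs

Sections A.1–A.3 prove Theorems 1 and 2 and do not rely on the later sections.

### A.1. Two lemmas

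**Lemma 1.** *Fix $d,k,\gamma>0$. Let $F_1,\dots,F_n$ be independent real random functions on a set $T_n\subset[-n^k,n^k]^d$, each Lipschitz with constant $n^k$. Suppose that $|F_i|\le Cn^{-\gamma}$ and $\sum_iEF_i^2\le Cn^{-\gamma}$ on $T_n$. Then*

$$
\sup_{T_n}\Big|\sum_i(F_i-EF_i)\Big|\to0\quad\text{in probability}.
$$

*For $F_i\ge0$, the second moment condition may be replaced by $\sum_iEF_i\le C$.*

**Proof.** If $|F_i|\le b$ and $\sum_iEF_i^2\le\sigma^2$, Bernstein's inequality bounds the probability of a deviation larger than $x$ at one point by $2\exp\{-x^2/(2\sigma^2+4bx/3)\}$. For fixed $x>0$ this is at most $2\exp(-c_xn^\gamma)$. Take a union bound over an $n^{-k-2}$-net of $T_n$ with polynomially many points. Moving to the nearest net point changes the centered sum by at most $2/n$. The last assertion follows from $F_i^2\le Cn^{-\gamma}F_i$. ∎

Put $x_i=1+\|X_i\|$. If $w_{is}>0$, then $\|s_i-s\|\le Ch$, so (A2), (A3) and Taylor's formula give

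$$
w_{is}\le C/N,\qquad \|Z_{is}\|\le Cx_i,\qquad
|(Y_i-Z_{is}^T\theta)-\epsilon_i|\le Cx_i\big(\|\theta-\theta_s^*\|+h^2\big). \tag{12}
$$

Define the score

$$
\xi_s=-\sum_iw_{is}Z_{is}\{\tau-I(\epsilon_i<0)\}.
$$

Its terms are independent and centered, so $E\|\xi_s\|^2\le C\sum_iw_{is}^2\le C/N$. Hence

$$
\|\xi\|_n=O_p(r_n). \tag{13}
$$

**Lemma 2.** *Assume (A1)–(A5). There are constants $C,\delta>0$ and events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ on which the following hold for all $s\in\mathcal S$, all $\theta,\theta'\in\mathbb R^{3p}$, and all $G\in\partial\ell_s(\theta)$ and $G'\in\partial\ell_s(\theta')$.*

*(a) $\|\xi_s\|\le h$.*

*(b) $\|G-\xi_s\|\le C\{(\|\theta-\theta_s^*\|\wedge1)+r_n\}$.*

*(c) If $\|\theta'-\theta_s^*\|\le\delta$ and $(G-G')^T(\theta-\theta')\le q\|\theta-\theta'\|$ for some $q\ge0$, then*

$$
\|\theta-\theta'\|\wedge1\le C(q+\eta).
$$

**Proof.** Let $J_i=I(x_i\le n^{2/7})$. By (A1) and Markov's inequality, all $J_i$ equal one with probability $1-O(n^{-1/7})$.

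We apply Lemma 1 once for each part. Each $F_i$ below is a product of factors whose bounds and Lipschitz constants are at most fixed powers of $n$, because $K$ is Lipschitz and $x_i$ is truncated. So only the size conditions need checking.

(a) Let $F_i(s)$ be a coordinate of $h^{-1}J_iw_{is}Z_{is}\{\tau-I(\epsilon_i<0)\}$. Then

$$
EF_i=0,\qquad |F_i|\le Cn^{2/7-2/5},\qquad \sum_iEF_i^2\le \frac{C}{Nh^2}\le Cn^{-1/5}.
$$

Lemma 1 gives $\sup_s\|\xi_s\|=o_p(h)$.

(b) Let $D_i=(|\epsilon_i|/x_i)\wedge1$. For every $r>0$ we have $P(D_i\le2r\mid X_i)\le Crx_i$. This follows from (A5) when $2rx_i<y_0\wedge1$, and it is trivial otherwise. For $s\in\mathcal S$ and $r_n\le r\le n$, put

$$
F_i(s,r)=r^{-1}J_iw_{is}x_i\,(2-D_i/r)_+ .
$$

Then $0\le F_i\le Cn^{2/7-3/10}$ and $\sum_iEF_i\le C\sum_iw_{is}Ex_i^2\le C$. By Lemma 1, with probability tending to one,

$$
\sum_iw_{is}x_iI(D_i\le r)\le Cr\qquad\text{for all such }s\text{ and }r. \tag{14}
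$$

Every subgradient has the form $G=-\sum_iw_{is}Z_{is}\psi_i$ with $\psi_i\in\partial\rho_\tau(Y_i-Z_{is}^T\theta)\subset[\tau-1,\tau]$. Suppose that $w_{is}>0$ and $\psi_i\ne\tau-I(\epsilon_i<0)$. Then zero lies in the closed interval between $\epsilon_i$ and $Y_i-Z_{is}^T\theta$. By (12), $D_i\le r$ with $r=C\{(\|\theta-\theta_s^*\|\wedge1)+r_n\}$. So $\|G-\xi_s\|$ is at most a constant times the left side of (14), which proves (b).

(c) Since $\rho_\tau(y)=|y|/2+(\tau-\tfrac12)y$, we have

$$
\rho_\tau(y+a)-2\rho_\tau(y)+\rho_\tau(y-a)=(|a|-|y|)_+ . \tag{15}
$$

As a function of $y$, the right side is a tent of area $a^2$.

By (A4), we can fix $M$ so large that $\sum_iw_{is}E\{(Z_{is}^Te)^2I(x_i\le M)\}\ge c$ for all $s$ and all unit vectors $e$. Indeed, by (A1) the truncation removes at most $C/M^2$. For $s\in\mathcal S$, $\|\vartheta-\theta_s^*\|\le2\delta$ and $\|e\|=1$, put

$$
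F_i(s,\vartheta,e)=\eta^{-2}I(x_i\le M)\,w_{is}\big(\eta|Z_{is}^Te|-|Y_i-Z_{is}^T\vartheta|\big)_+ .
$$

By (12), $F_i$ vanishes unless $|\epsilon_i|\le CM(2\delta+h^2+\eta)$. Fix $\delta\le1$ so small that this bound is below $y_0$ for large $n$. Integrating the tent against the density in (A5) then gives $c\le\sum_iEF_i\le C$. Also $0\le F_i\le C/(N\eta)\le Cn^{-1/10}$.

By (15), observations with $x_i>M$ make nonnegative contributions to the second difference of $\ell_s$. Lemma 1 therefore shows that, with probability tending to one,

$$
\ell_s(\vartheta+\eta e)-2\ell_s(\vartheta)+\ell_s(\vartheta-\eta e)\ge c\eta^2\qquad\text{for all such }s,\vartheta,e. \tag{16}
$$

Now write $\theta=\theta'+de$ with $d\ge0$ and $\|e\|=1$, and let $k=\lfloor(d\wedge\delta)/\eta\rfloor$. Suppose that $k\ge2$, and consider the chords of $x\mapsto\ell_s(\theta'+xe)$ over $[0,\eta],\dots,[(k-1)\eta,k\eta]$. By (16), each chord slope exceeds the preceding one by at least $c\eta$. By convexity, all the slopes lie between $G'^Te$ and $G^Te$. Hence $c\eta(k-1)\le q$, and so

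$$
d\wedge\delta\le q/c+2\eta .
$$

This bound is trivial if $k\le1$. Since $d\wedge1\le(d\wedge\delta)/\delta$, part (c) follows. ∎

### A.2. Proof of Theorem 1

Work on $\mathcal E_n$, and take any minimizer with subgradients $G_t$ as in (4). Let $q_t$ be the norm of the active part of $G_t$, so that $\|q\|_n\le\sqrt{2p}\,\bar\mu$. For a null group, $\theta^*_{t,g}=0$, and (4) gives $G_{t,g}^T\hat\theta_{t,g}\le0$. Therefore

$$
G_t^T(\hat\theta_t-\theta_t^*)\le q_t\|\hat\theta_t-\theta_t^*\|.
$$

By Lemma 2(b), every subgradient at $\theta_t^*$ has norm at most $\|\xi_t\|+Cr_n$. Put $\Delta_t=\|\hat\theta_t-\theta_t^*\|\wedge1$. Lemma 2(c) with $\theta'=\theta_t^*$, followed by Lemma 2(b), gives

$$
\Delta_t+\|G_t\|\le C(q_t+\|\xi_t\|+r_n). \tag{17}
$$

Consequently

$$
\|\Delta\|_n+\|G\|_n\le R_n:=C(\bar\mu+\|\xi\|_n+r_n).
$$

The bound $R_n$ does not depend on the minimizer. By (7) and (13), both $R_n/\underline\mu$ and $R_n/h$ tend to zero in probability.

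If a null group has $\hat\theta_g\ne0$, then (4) gives $\underline\mu\le\mu_g=\|G_g\|_n\le R_n$. The probability of $\underline\mu\le R_n$ tends to zero.

For an active group, let $m_g=1$ if it is a level group and $m_g=h$ if it is a slope group. Then $\|\theta_g^*\|_n\ge cm_g$ by (A6). Since $\theta_t^*$ is bounded, $\|\theta^*_{t,g}\|\le\|\hat\theta_{t,g}\|+C\Delta_t$. So, with probability tending to one,

$$
\|\hat\theta_g\|_n\ge\|\theta_g^*\|_n-CR_n\ge cm_g/2>0\qquad\text{for every active }g. \tag{18}
$$

Exactly the null groups vanish, as claimed. ∎

### A.3. Proof of Theorem 2

Work on the part of $\mathcal E_n$ where the null groups vanish and (18) holds. Both (5) and (8) are then minimized over $\mathcal V$. Let $\Lambda$ be the diagonal matrix with entries $\kappa_g\ge0$ on the active groups and zero elsewhere. By optimality, there are $\hat G\in\partial\ell_s(\hat\theta_s)$ and $\tilde G\in\partial\ell_s(\tilde\theta_s)$ with

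$$
\hat G+\Lambda\hat\theta_s\perp\mathcal V,\qquad \tilde G\perp\mathcal V .
$$

By Lemma 2(a) and (b), subgradients at $\theta_s^*$ have norm at most $Ch$. Since $\tilde G^T(\tilde\theta_s-\theta_s^*)=0$, Lemma 2(c) gives $\|\tilde\theta_s-\theta_s^*\|\le Ch\le\delta$ for large $n$.

It follows that $\|\tilde\theta_{s,g}\|\le Cm_g$ for every active group. By (18), $\kappa_g\le C\bar\mu/m_g$, and so $\|\Lambda\tilde\theta_s\|\le C\bar\mu$. With $z=\hat\theta_s-\tilde\theta_s\in\mathcal V$, we obtain

$$
(\hat G-\tilde G)^Tz=-z^T\Lambda z-z^T\Lambda\tilde\theta_s\le C\bar\mu\|z\|.
$$

Lemma 2(c) with $\theta'=\tilde\theta_s$ gives $\|z\|\wedge1\le C(\bar\mu+\eta)$. The right side does not depend on $s$ and is below one with probability tending to one. This proves the first assertion.

Under (9), $\bar\mu=o_p(n^{-2/5})$ and $r_n/\underline\mu\to0$ in probability. These facts give (7) and the second assertion. ∎

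### A.4. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Inequality (17) used no condition on the penalties, so it applies to the unpenalized fit with $q_t=0$. By Lemma 2(a), its right side is then below one for large $n$. Hence $\|\hat\theta^{[0]}-\theta^*\|_n=O_p(r_n)$.

By (A6), the quantities in braces in (11) are bounded away from zero for active groups, with probability tending to one. They are $O_p(n^{-3/10})$ for null level groups and $O_p(n^{-1/10})$ for null slope groups. Thus

$$
a_{1n}+b_{1n}=O_p(\lambda),\qquad a_{2n}^{-1}=O_p(n^{-9/20}/\lambda),\qquad b_{2n}^{-1}=O_p(n^{-3/20}/\lambda),
$$

and (9) follows. ∎

**Proof of Proposition 1.** Say that an observation has type 1, 2 or 3 according to the value of $X_i$, in the order listed. Let $\theta_t^{(k)}\in\mathbb R^3$ hold the level and scaled slopes of the $k$th coefficient, and let $z_{it}=(1,(u_i-u_t)/h,(v_i-v_t)/h)^T$.

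The fitted value is $z_{it}^T(\theta_t^{(1)}+\theta_t^{(2)}+\theta_t^{(3)})$ for type 1 and $z_{it}^T\theta_t^{(k)}$ for type $k=2,3$. Since $\theta^{(1)}$ is unpenalized, we may use the sum of the three blocks as a variable in its place. Criterion (3) then splits into three separate problems, one for each type.

We first show that, if $k\in\{2,3\}$ and one group $g$ of the $k$th coefficient has $\mu_g=o(r_n)$, then

$$
P\Big(\max_t\|\hat\theta_t^{(k)}-\theta_t^{*(k)}\|\le n^{-2/5}\Big)\to0. \tag{19}
$$

Fix a coordinate in $g$, and let $\zeta_t$ be that coordinate of

$$
\sum_iI(i\text{ has type }k)\,w_{it}z_{it}\{\tfrac12-I(\epsilon_i<0)\}.
$$

On the event in (19), a residual of type $k$ with $w_{it}>0$ has the same strict sign as $\epsilon_i$ unless $|\epsilon_i|\le Cn^{-2/5}$. Condition (4) for the $k$th problem therefore gives, on that event,

$$
\frac1n\sum_t|\zeta_t|\le\mu_g+\frac Cn\sum_{t,i}w_{it}I(|\epsilon_i|\le Cn^{-2/5}). \tag{20}
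$$

The last term has expectation $O(n^{-2/5})$, so the right side is $o_p(r_n)$.

On the other hand, $\zeta_t/r_n$ is a sum of independent centered terms bounded by $Cr_n$. Its variance is at least $c$, because at least $cN$ grid points have $w_{it}\ge c/N$ and the chosen coordinate of $z_{it}$ at least $c$ in absolute value.

By the Berry–Esseen theorem, a sum of independent centered terms bounded by $b$, with total variance $\sigma^2$, has a distribution function within $Cb/\sigma$ of the centered normal one with that variance. Hence $P(|\zeta_t|\le2xr_n)\le C(x+r_n)$ for all $t$ and all $x>0$.

If the left side of (20) is at most $xr_n$, then $|\zeta_t|\le2xr_n$ for at least half of the indices $t$. By Markov's inequality, this has probability at most $2C(x+r_n)$. Letting $n\to\infty$ and then $x\to0$ proves (19).

We also need a fact about non-unique minimizers. The argument of Section A.3 with $\Lambda=0$ applies to any affine subspace through $\theta_s^*$. It shows that, on $\mathcal E_n$, any two minimizers of $\ell_s$ over such a subspace are within $C\eta=o(n^{-2/5})$ of each other. In (ii) and (iii) it is therefore enough to obtain the lower bound $n^{-2/5}$ for one version of the oracle.

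(i) Either hypothesis gives $\mu_g=o(r_n)$ for a group of the third coefficient. Apply (19) with $k=3$.

(ii) Subgradients are bounded in this example. By (4), every group with penalty $n^2$ therefore vanishes for large $n$. The splitting then shows that $(\hat\theta_t^{(1)}+\hat\theta_t^{(3)},\hat\theta_t^{(2)},0)$ solves (8) at $s_t$. Its first level differs from $\hat\beta_1(s_t)$ by $\hat\beta_3(s_t)$, and $|\hat\beta_3(s_t)|=\|\hat\theta_t^{(3)}\|$. Apply (19) with $k=3$.

(iii) Condition (9) holds, so $\hat a_c(2)\ne0$ by Theorem 1. As in (ii), the third block and the slopes of the second block vanish. By the splitting, $\hat\beta_1(s_t)+\hat\beta_2(s_t)-1$ is a version of $\beta_1^\dagger(s_t)$. Its distance from $\hat\beta_1(s_t)$ is $\|\hat\theta_t^{(2)}-\theta_t^{*(2)}\|$. Apply (19) with $k=2$ and the unpenalized level group. ∎

### A.5. Verification of the last claim in Remark 2

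Taking $\varphi\equiv1$ in (6) gives $\sum_iw_{is}\le C$. Every $s\in\mathcal S$ is the vertex of a cone of fixed size contained in $\mathcal S$, so the integral in (6) is also at least $c$. Apply this with a small multiple of $h$ as the bandwidth. It shows that, for each fixed $\varepsilon>0$, every disc of radius $\varepsilon h$ centered in $\mathcal S$ contains at least $c_\varepsilon N$ sites.

In the cone at $s$, choose an equilateral triangle of side $ch$, so close to $s$ that $K(\|s'-s\|/h)\ge K(0)/2$ for all $s'$ within distance $ch$ of it. For a unit vector $e=(e_0^T,e_1^T,e_2^T)^T\in\mathbb R^{3p}$, put

$$
L(u',v')=e_0+e_1(u'-u)/h+e_2(v'-v)/h .
$$

The values of $L$ at the three vertices determine $e$ through a linear map of bounded norm. So $\|L\|\ge c$ at one vertex, and $\|L\|\ge c/2$ on the disc of radius $\varepsilon h$ around it, for a small fixed $\varepsilon$. Each site in that disc has $w_{is}\ge c/N$ and

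$$
E(Z_{is}^Te)^2=E\{X_i^TL(s_i)\}^2\ge c.
$$

Summing over these sites gives (A4).

Finally, a fixed disc in $\mathcal S$ contains at least $ch^{-2}$ disjoint discs of radius $h$, and hence at least $cn$ sites. A non-zero coefficient is bounded away from zero on some fixed disc. So is the gradient of a non-constant coefficient, because the interior of $\mathcal S$ is connected. This gives (A6). ∎
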